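# How Closely Any Inner Optimizer Can Match a Data-Parallel Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Local methods such as DiLoCo apply an optimizer on each of $R$ replicas and then average, whereas data-parallel (DP) training averages first. Belilovsky et al. (2026) measure the resulting gap by the largest directional error relative to the expected DP update. We determine how small *any* rule run on the replicas can make this error, for one step from a common state, independent Gaussian noise in $d$ coordinates, and a worst-case signal. Relative to DP SPlus, the optimal error is $\Theta(d^{1-1/R}\min\{1,R/\log d\}^2)$. If all signal-to-noise ratios are at most $A\le1$, their bound $O(1+dA^6)$ has the optimal order when $dA^2\ge1$ and $dA^6\le R^2$. For Adam at fixed $R$, matching the error of DP has a sharp threshold at normalized second-moment memory $\frac{(R-1)^2}{4R}\log d$. For exact Muon on large square layers with isotropic noise, the optimal error is $\Theta(d\min\{1,R/\log^2d\})$ for every $R\ge3$. In that case, three replicas already rule out any polynomial gain over returning the zero update.

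## 1 Introduction

Local optimization makes it possible to train one model on poorly connected clusters (Douillard et al., 2023). At a fixed token budget, adding replicas tends to hurt the final model (Charles et al., 2025), by an amount that depends on the inner optimizer (Thérien et al., 2025).

Belilovsky et al. (2026) show that this effect is already present with one local step, because a nonlinear optimizer does not commute with averaging. They split the error relative to the expected DP update into a mean mismatch and a stochastic term. They bound both terms for SPlus, and they show that a longer second-moment memory controls a bound on the mismatch of Adam.

These are upper bounds for replicas that run the DP optimizer itself. A replica could instead run a rule designed to compensate for its small batch. We ask how much of the gap such a rule can remove. In their single-step Gaussian model, we obtain the following results.

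- **SPlus.** We find the optimal worst-case error up to absolute constants for all $d,R\ge2$. For weak signals, we identify a range in which their cubic mismatch bound has the optimal order. In a limit within that range, it can be improved by a factor of exactly 16.
- **Adam and SOAP.** For fixed $R$, bounded incoming momentum and $d\to\infty$, we locate the memory needed to match the error of DP. The threshold grows linearly in $R$, as in the usual $\beta_2$ scaling rule, and only logarithmically in $d$.
- **Muon.** For the exact polar map on large square layers, with isotropic noise and $R\ge3$, we determine the tradeoff between the two terms. A small mismatch $\epsilon$ per coordinate costs variance $\exp(\Theta(\sqrt R/\epsilon))$. For SPlus, variance $O(\epsilon^{-2(R-1)})$ suffices.

## 2 Related Work

**Nonlinear updates under averaging.** The closest work is Belilovsky et al. (2026), whose model and error measure we adopt. Zhang et al. (2026) give a $2\times1$ example in which orthogonalizing before averaging gains nothing from additional nodes. Chen et al. (2026) and Xie (2026) show that the expected Muon update is linear to first order in a weak signal under isotropic noise. Shamir et al. (2014) show that bias limits one-shot averaging of local minimizers. These results concern specified algorithms, while our lower bounds hold for every local rule.

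**Bias correction in Gaussian models.** Our upper bounds use classical devices: truncated Fourier deconvolution (Butucea and Comte, 2009; Zhou and Li, 2019, who trace it to Kolmogorov) and the addition of imaginary noise (Stefanski, 1989). Several ideas in the lower bounds are also borrowed. Derumigny and Schmidt-Hieber (2023) bound bias–variance tradeoffs by a change of measure. Polyanskiy et al. (2017) study linear estimators through complex analysis. Lepski et al. (1999) and Cai and Low (2011) obtain hard priors by dualizing polynomial approximation.

**Spiked random matrices.** The Muon lower bound uses the second-moment calculation for an undetectable spike (Montanari et al., 2015; Perry et al., 2018). The upper bound uses the Gaussian resolvent method (Pastur and Shcherbina, 2011). The new ingredient is a signal with many small eigenvalues whose signs DP resolves, although each one is an undetectable spike to a replica. To our knowledge, the optimal rates below have not appeared before.

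## 3 Background: One Step from a Common State

Condition on the shared parameters and optimizer state, and measure each coordinate in units of the DP noise. At fixed global batch size, replica $r$ observes
$$X_r=a+\sqrt R\,Z_r,\qquad Z_r\overset{\rm iid}{\sim}\mathcal N(0,I_d).$$
DP applies a map $T$ to the average of the $X_r$, so its expected update is $\tau(a)=\mathbb E\,T(a+Z)$.

A *local rule* is a measurable map $F:\mathbb R^d\to\mathbb R^d$ with $\mathbb E\|F(X_1)\|^2<\infty$ for every $a$. It may couple coordinates, and it may depend on $R$, the incoming state and the noise scales. The aggregate $\bar\Delta=R^{-1}\sum_rF(X_r)$ has mismatch and covariance
$$b=\mathbb EF(X_1)-\tau(a),\qquad C=R^{-1}\operatorname{Cov}F(X_1).$$
The error measure of Belilovsky et al. and its optimal value are
$$\operatorname{Err}(F,a)=\max_{\|q\|=1}\mathbb E\big(q^\top(\bar\Delta-\tau(a))\big)^2=\lambda_{\max}(bb^\top+C),\qquad \mathcal E=\inf_F\sup_a\operatorname{Err}(F,a).$$
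The error lies between the maximum and the sum of $\|b\|^2$ and $\lambda_{\max}(C)$.

A linear calibration can be absorbed into $F$. Replica-specific rules and data-independent randomness do not help: averaging over that randomness and over relabelings of the replicas gives a single rule with the same mean and no larger covariance.

Throughout, $d,R\ge2$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, or constants depending on $k$ when subscripted. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

## 4 Limits on Matching the DP Update

### 4.1 The Target Optimizers

**SPlus** (Frans et al., 2025). In a fixed shared basis, $T(x)=\operatorname{sign}(x)$ entrywise. Rotating back does not change the error. Thus $\tau_j(a)=\psi(a_j)$, where $\psi=2\Phi-1$ and $\Phi$ is the standard normal distribution function.

**Adam and SOAP** (Kingma and Ba, 2015; Vyas et al., 2025). Let coordinate $j$ have incoming state $(m_j,v_j)$ and DP gradient variance $\sigma_j^2$, in a fixed basis for SOAP. After removing a deterministic scale, the map analyzed by Belilovsky et al. is
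$$T_j(x)=\frac{p_j+x_j}{\sqrt{1+x_j^2/s^2}},\qquad s^2=\frac{\beta_2}{1-\beta_2}\frac{v_j}{\sigma_j^2},\qquad p_j=\frac{\beta_1m_j}{(1-\beta_1)\sigma_j}.$$
We take the normalized memory $s^2$ to be the same in all coordinates.

**Muon** (Jordan et al., 2024). We consider an $n\times n$ layer with isotropic noise, so $d=n^2$, and set $T(X)=\sqrt n\operatorname{polar}(X)$. The entries then have unit mean square, as for SPlus. For both targets, the zero rule has error at most $d$.

### 4.2 Small Variance Forces a Smooth Response

Averaging divides the variance by $R$, but a term of degree $k$ in the mean response costs a factor $R^k$.

**Proposition 1 (Mean responses are analytic).** *For any local rule, $g(z)=\mathbb EF_j(a+ze_j+\sqrt RZ)$ extends to an entire function, and*
$$|g(z)|\le\big(\mathbb EF_j(X_1)^2\big)^{1/2}e^{|z|^2/2R},\qquad |g^{(k)}(0)|^2\le\frac{k!\operatorname{Err}(F,a)}{R^{k-1}}\quad(k\ge1).$$

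*Proof.* We have $g(z)=\mathbb E[F_j(a+\sqrt RZ)L_z]$, with likelihood ratio
$$L_z=e^{zZ_j/\sqrt R-z^2/2R}=\sum_{k\ge0}\frac{\mathrm{He}_k(Z_j)}{k!\,R^{k/2}}z^k .$$
The Hermite series converges in $L^2$ for every complex $z$, and $\mathbb E|L_z|^2=e^{|z|^2/R}$. For $k\ge1$, $\mathrm{He}_k$ has mean zero and variance $k!$. Both claims follow from Cauchy–Schwarz. ∎

### 4.3 SPlus: the Optimal Error and the Cubic Bound

**Proposition 2 (Optimal error relative to DP SPlus).** *For all $d,R\ge2$,*
$$\mathcal E_{\rm SPlus}\asymp d^{1-1/R}\min\Big\{1,\frac R{\log d}\Big\}^2 .$$

The proof is in Appendix A.2. DP itself has error at most one. With two replicas the optimum has order $\sqrt d/\log^2d$, and for $R\ge\log d$ the zero rule is optimal up to a constant.

**Weak signals.** Let $\mathcal E_A$ be the optimal error when the supremum is restricted to $\|a\|_\infty\le A$. For $F=\sqrt R\operatorname{sign}$, Proposition 2 of Belilovsky et al. gives
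$$\mathcal E_A\le1+(1-R^{-1})^2\,\frac{dA^6}{18\pi}.\tag{1}$$

**Proposition 3 (How far the cubic bound can be improved).** *For $0<A\le1$ and every odd $k\ge1$,*
$$\min\{R^{k-1},dA^{2k}\}\ \lesssim_k\ \mathcal E_A\ \lesssim_k\ R^{k-1}+dA^{2k+4}.\tag{2}$$
*If $A\to0$, $dA^6\to\infty$ and $dA^6/R^2\to0$, then*
$$\mathcal E_A=(1+o(1))\frac{dA^6}{288\pi},$$
*and this is attained by $F=\sqrt R\,(1-A^2/8)\operatorname{sign}$.*

The proof is in Appendix A.3. To see that the bounds in (2) match, suppose $dA^2\ge1$, and let $k$ be the largest odd integer with $dA^{2k}\ge R^{k-1}$. The lower bounds at $k$ and $k+2$ give
$$\mathcal E_A\asymp_k R^{k-1}+dA^{2k+4}.$$
In particular, **no local rule improves the order of (1) when $dA^2\ge1$ and $dA^6\le R^2$.** When $A\to0$ and $dA^6/R^2\to\infty$, the upper bound at $k=3$ does improve it.

### 4.4 Adam: a Threshold for Second-Moment Memory

**Proposition 4 (Critical memory).** *Fix $R\ge2$ and $\lambda>0$. Let $d\to\infty$ with $s^2=\lambda\log d$ and $\max_j|p_j|$ bounded. Set $\gamma=1-1/R-2\sqrt{\lambda/R}$.*

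1. *If $\lambda<(R-1)^2/(4R)$, then $\gamma>0$ and $\mathcal E_{\rm Adam}=d^{\gamma+o(1)}$.*
2. *If $\lambda>(R-1)^2/(4R)$, then $\mathcal E_{\rm Adam}\le1+o(1)$, which is the error of DP itself.*

The proof is in Appendix A.4. In our units, Proposition 3 of Belilovsky et al. reads
$$|b_j|\le\frac{(R-1)(|p_j|+3|a_j|)}{2s^2}.$$
For signal entries of order one, it certifies a bounded mismatch only when $s^2\gtrsim R\sqrt d$. A better rule reduces $\sqrt d$ to $\log d$. With the incoming state held fixed, as in their comparison, no rule removes the linear dependence on $R$. This is the dependence in the half-life scaling that they adapt from Marek et al. (2025).

### 4.5 Muon: an Exponential Cost of Debiasing

**Proposition 5 (Optimal error relative to DP Muon).** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, $R\ge3$ and $2\le V\le d=n^2$,*
$$\inf_{F:\ C\preceq VI\text{ for all }a}\ \sup_a\|b\|^2\ \asymp\ d\min\Big\{1,\frac R{\log^2V}\Big\}.\tag{3}$$
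*Consequently,*
$$\mathcal E_{\rm Muon}\asymp d\min\Big\{1,\frac R{\log^2d}\Big\}.$$
*The worst-case error of DP Muon itself is $O(d^{9/10})$.*

The formula for $\mathcal E_{\rm Muon}$ follows from (3), with $V=d$ for the lower bound and $V=\sqrt d$ for the upper bound. The remaining claims are proved in Appendices A.5 and A.6.

**Muon vs. SPlus.** At fixed $R\ge3$, SPlus permits a polynomial gain over the zero rule and Muon does not. The reason is that Muon finds its basis from the current sample.

After division by $\sqrt n$, the hard signal is symmetric, with most eigenvalues equal to $\theta$ and $m$ eigenvalues near zero in unknown directions. If $\theta>1$, DP separates these directions from the rest and responds to the signs of their eigenvalues at resolution $\sqrt{m/n}$. If $\theta<\sqrt{R/2}$, moving one eigenvalue from $\theta$ to zero is below a replica's detection threshold. The replica's mean response is then analytic and controlled on a disk around zero, so it cannot change sign as quickly. Both conditions on $\theta$ can hold once $R>2$.

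**Beyond one local step.** Consider $H$ steps of SPlus or Muon on a linear loss, without momentum and with the same noise model. The average of a replica's gradients is a sufficient statistic and has covariance $(R/H)I$. By Rao–Blackwellization, the optimal error lies between $H$ and $H^2$ times the single-step optimum with $R/H$ in place of $R$. Our proofs do not need $R$ to be an integer, so Propositions 2 and 5 apply when $R/H\ge2$ and $R/H\ge3$, respectively. When $H\ge R$, a replica can accumulate a full batch, and the mismatch can be made zero.

## 5 Conclusion

In the single-step Gaussian model, some of the gap to DP remains however the inner optimizer is designed. Its size depends on the target: long memory removes it for Adam, deconvolution reduces it polynomially for SPlus at fixed $R$, and only a logarithmic reduction is possible for square Muon with $R\ge3$.

The obstruction comes from linear aggregation. Applying $T$ after averaging reproduces the DP step exactly, which is a reason to study nonlinear outer steps such as the IsoLoCo method evaluated by Belilovsky et al.

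Our results concern worst-case update error and do not bound training loss. The debiasing rules use known noise scales and have not been tested in training. The Muon lower bound for $R=2$, rectangular layers and multiple steps on curved losses remain open.

## A Supporting Results and Proofs

We repeatedly use the Gaussian Poincaré inequality $\operatorname{Var}h(Z)\le\mathbb E\|\nabla h(Z)\|^2$. It implies that an $L$-Lipschitz local rule has $C\preceq L^2I$.

### A.1 Fourier bounds for coordinatewise targets

**Lemma A.1.** *Suppose $T$ applies the same scalar function, bounded in absolute value by $B$, to each coordinate. Suppose that*
$$\tau_j(a)=\int_0^\infty\rho(\omega)e^{-\omega^2/2}\sin(\omega a_j)\,d\omega,$$
*where $\rho\ge0$ is nonincreasing and $\omega\rho(\omega)$ is bounded. Let $W\ge1$.*

*(i) The rule that applies*
$$f_W(x)=\int_0^W\rho(\omega)e^{(R-1)\omega^2/2}\sin(\omega x)\,d\omega$$
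*to each coordinate has diagonal $C$ and $|b_j|\le\int_W^\infty\rho(\omega)e^{-\omega^2/2}d\omega$.*

*(ii) Every rule with $\sup_a\operatorname{Err}(F,a)\le E$ satisfies*
$$\frac{\rho(W+1/W)}{20W}e^{-W^2/2}\le\sqrt{E/d}+\big(B+2\sqrt{RE}\big)e^{-RW^2/2}.\tag{4}$$

*Proof.* Part (i) follows from independence of the coordinates and $\mathbb E\sin(\omega(x+\sqrt RZ_j))=e^{-R\omega^2/2}\sin(\omega x)$.

For (ii), use the test function
$$\phi(x)=\frac{We^{iWx}}{\pi(W-ix)^2}=\frac1\pi\int_0^\infty W\xi e^{-W\xi}e^{i(W+\xi)x}\,d\xi .$$
On the real line, $|\phi|$ is a Cauchy probability density. For $\omega>0$, Fourier inversion gives
$$\int\sin(\omega x)\phi(x)\,dx=iW(\omega-W)_+e^{-W(\omega-W)}.$$
Fubini's theorem applies because $\int\rho(\omega)e^{-\omega^2/2}|\sin\omega x|\,d\omega=O(\log(2+|x|))$. Viewing $\tau_j$ as a function of $a_j$, we obtain
$$\Big|\int\tau_j\phi\Big|=\int_0^\infty W\xi e^{-W\xi}\rho(W+\xi)e^{-(W+\xi)^2/2}\,d\xi .$$
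Restricting to $\xi\le1/W$ bounds this below by the left side of (4), since $(1-2/e)e^{-3/2}>1/20$.

Fix the other coordinates of $a$, and let $g(x)$ be the mean of $F_j$ when $a_j=x$. At every real $a$ we have $(\mathbb EF_j^2)^{1/2}\le B+\sqrt E+\sqrt{RE}$. Proposition 1 therefore gives
$$|g(x+iy)|\le(B+2\sqrt{RE})e^{y^2/2R}.$$
The function $\phi$ is analytic in the upper half-plane and decays quadratically, with $\int|\phi(x+iy)|\,dx\le e^{-Wy}$. Shifting the contour to $y=RW$ bounds $|\int g\phi|$ by the last term of (4).

Finally, $|\int(g-\tau_j)\phi|\le\int|b_j|\,|\phi|$. Draw all coordinates of $a$ independently from $|\phi|$ and average over $j$. The claim follows from $d^{-1}\sum_j|b_j|\le\sqrt{E/d}$. ∎

### A.2 Proof of Proposition 2 (SPlus)

Lemma A.1 applies with $B=1$ and $\rho(\omega)=2/(\pi\omega)$.

**Lower bound.** Take $W^2=16+(\log d)/R$. The left side of (4) is at least $e^{-W^2/2}/(63W^2)$. On the right,
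$$e^{-RW^2/2}\le e^{-W^2}\le\frac{e^{-W^2/2}}{126W^2},\qquad 2\sqrt{RE}\,e^{-RW^2/2}=2\sqrt Re^{-8R}\sqrt{E/d}\le\sqrt{E/d}.$$
Hence $E\gtrsim de^{-W^2}/W^4$, which is the claimed order.

**Upper bound.** For $W\ge1$, put $y=(R-1)W^2/2$. The sine integral is bounded by 2, so
$$\frac\pi2|f_W(x)|\le2+\int_0^W\frac{e^{(R-1)\omega^2/2}-1}{\omega}\,d\omega=2+\sum_{k\ge1}\frac{y^k}{2k\,k!}\le\frac{2e^y}y .$$
Together with Lemma A.1(i), this gives
$$|b_j|\le\frac{e^{-W^2/2}}{W^2},\qquad\lambda_{\max}(C)\lesssim\frac{e^{(R-1)W^2}}{W^4}.$$
If $R\le\log d$, take $W^2=(\log d)/R$. Otherwise, the zero rule has error at most $d\le e\,d^{1-1/R}$. ∎

Choosing $e^{-W^2/2}=\epsilon$ instead gives the variance bound $O(\epsilon^{-2(R-1)})$ quoted in the introduction.

### A.3 Proof of Proposition 3 (weak signals)

**Upper bound.** Let $P$ be the Taylor polynomial of $\psi$ of degree $k$. Apply $f(x)=\mathbb EP(x+i\sqrt RZ')$ to each coordinate, where $Z'$ is a standard normal scalar. This is a real polynomial. All positive moments of $Z_j+iZ'$ vanish, so the mean of the rule is $P(a_j)$. Since $\psi$ is odd, $|b_j|\lesssim_kA^{k+2}$. Also $|f(a_j+\sqrt Rz)|\lesssim_kR^{k/2}(1+|z|)^k$, so $\lambda_{\max}(C)\lesssim_kR^{k-1}$.

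**Lower bound.** Suppose the error is at most $E$ on the cube, and let $0<A'\le A$. Consider the nodes $x_l=A'\cos(l\pi/k)$ for $0\le l\le k$. The divided difference of a smooth function $h$ at these nodes satisfies
$$\sum_lw_lh(x_l)=\frac{h^{(k)}(\xi)}{k!}\ \text{ for some }|\xi|\le A',\qquad\sum_l|w_l|=\frac{2^{k-1}}{A'^k}.$$
The second identity follows by applying the first to the rescaled Chebyshev polynomial, whose values alternate with the signs of the $w_l$.

Apply this to $b_j$ as a function of $a_j$, and bound the derivative of the mean response by Proposition 1. Then draw the coordinates independently from the nodes, with probabilities proportional to $|w_l|$, and average over $j$. We obtain
$$\sqrt{E/d}\ \ge\ \frac{A'^k}{2^{k-1}k!}\Big(\min_{|x|\le A'}|\psi^{(k)}(x)|-\sqrt{k!E/R^{k-1}}\Big).\tag{5}$$
For odd $k$ we have $\psi^{(k)}(0)\ne0$. Taking $A'=c_kA$ with $c_k$ small shows that $E\gtrsim_kR^{k-1}$ or $E\gtrsim_kdA^{2k}$.

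**The sharp constant.** Put $c=\sqrt{2/\pi}$, so that $\psi(x)=c(x-x^3/6)+O(x^5)$. The stated rule has $C\preceq I$ and
$$b_j=\frac c6\Big(a_j^3-\frac34A^2a_j\Big)+O\big(A^3/R+A^5\big).$$
The assumptions force $R\to\infty$. The cubic in parentheses is at most $A^3/4$ in absolute value, so the error is at most $(1+o(1))dc^2A^6/576$. Any rule that does at least as well has $E=o(R^2)$. Then (5), with $k=3$ and $A'=A$, gives the matching lower bound. ∎

### A.4 Proof of Proposition 4 (Adam)

First take $p_j=0$, and let $K_0,K_1$ be the modified Bessel functions of the second kind. Basset's integral gives
$$(1+x^2/s^2)^{-3/2}=\frac2\pi\int_0^\infty s^2\omega K_1(s\omega)\cos(\omega x)\,d\omega .\tag{6}$$
The left side is $T_j'$. Hence Lemma A.1 applies with $B=s$ and $\rho(\omega)=\frac2\pi s^2K_1(s\omega)$. The identity $uK_1(u)=\int_0^\infty e^{-\sqrt{u^2+x^2}}dx$ gives
$$e^{-u}\le uK_1(u)\le(1+u)e^{-u}.\tag{7}$$
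Take $W^2=(\log d)/R$. Then $s/W$ is constant and
$$de^{-W^2-2sW}=e^{(R-1)W^2-2sW}=d^\gamma .$$

**Lower bound.** Multiplying (4) by $\sqrt d$ and using (7) gives $d^{\gamma/2-o(1)}\le s+3\sqrt{RE}$. If $\gamma>0$, it follows that $E\ge d^{\gamma-o(1)}$.

**Upper bound.** By (7), the rule $f_W$ has $\|b\|^2\le d^{\gamma+o(1)}$. Its Lipschitz constant is at most
$$L=\frac2\pi\int_0^{sW}uK_1(u)e^{(R-1)u^2/2s^2}\,du .$$
On this interval the exponent is at most $\kappa u$, where $\kappa=(R-1)/(2\sqrt{\lambda R})$.

In case 1 we have $\kappa>1$, and $L\le(1+sW)^2e^{(\kappa-1)sW}=d^{\gamma/2+o(1)}$. In case 2 we have $\kappa<1$ and $\gamma<0$. Dominated convergence and (6) at $x=0$ then give $L\to1$.

**Nonzero momentum.** Replacing $F$ by its odd part gives a rule for the odd part of $T$, which is the target with $p_j=0$. By Minkowski's inequality, this does not increase the worst-case error. The lower bound therefore persists.

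The even part of $T_j$ is $\frac{p_j}s\cdot\frac2\pi\int_0^\infty s^2K_0(s\omega)\cos(\omega x)\,d\omega$. Deconvolve it with the same cutoff. Since $0\le K_0\le K_1$, the bounds on $|b_j|$ and $L$ grow by a factor of at most $1+|p_j|/s=1+o(1)$.

Finally, $T$ is $(1+o(1))$-Lipschitz, and its coordinate variances at $a=0$ tend to one. The error of DP is thus $1+o(1)$. ∎

### A.5 Proof of Proposition 5: the lower bound

In this subsection and the next, we divide all matrices by $\sqrt n$. Write $G=a/\sqrt n$, and let $\Xi$ have independent $\mathcal N(0,1/n)$ entries. A replica observes $X=G+\sqrt R\,\Xi$ and returns $f(X)=F(\sqrt nX)/\sqrt n$. Define
$$\mu(G)=\mathbb Ef(X),\qquad\nu(G)=\mathbb E\operatorname{polar}(G+\Xi),$$
so that $\|b\|^2=n\|\mu(G)-\nu(G)\|_F^2$. The constraint $C\preceq VI$ implies
$$\mathbb E\|f(X)-\mu(G)\|_F^2\le nRV\quad\text{for all }G.\tag{8}$$

We may assume that $\sup_a\|b\|<\infty$. Replace $f(X)$ by the average of $O^\top f(OXO^\top)O$ over Haar orthogonal $O$. By convexity, this preserves (8) and does not increase $\sup_a\|b\|$. We may therefore assume that $\mu(OGO^\top)=O\mu(G)O^\top$, an identity that $\nu$ also satisfies.

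Set $\theta=0.6\sqrt R\ge1.03$ and $\ell=0.05\sqrt R$. For $1\le m\le n/10$ and arbitrary real $t_2,\dots,t_m$, let
$$D(t)=\operatorname{diag}(t,t_2,\dots,t_m,\theta,\dots,\theta).$$

**Lemma A.2 (The DP response changes sign quickly).** *There are absolute constants $c_0\in(0,1)$, $C_0$ and $n_0$ with the following property. For $n\ge n_0$, the function $\nu_1(t)=\nu(D(t))_{11}$ is odd, satisfies $|\nu_1|\le1$, and is at least $c_0$ for $t\ge C_0\sqrt{m/n}$.*

*Proof.* Put $Y=D(0)+\Xi$ and $\Psi(t)=\mathbb E\|Y+te_1e_1^\top\|_*$. The polar factor is the gradient of the nuclear norm at invertible matrices, so $\nu_1=\Psi'$. The function $\Psi$ is convex and 1-Lipschitz. It is even because negating the first row preserves the law of $Y$. It remains to bound $\Psi(t)-\Psi(0)$ from below.

*An approximate null vector.* Split $\Xi$ into blocks of sizes $m$ and $n-m$. Bai and Yin (1986) prove that, for $N\times N$ matrices $M_N$ with independent standard normal entries and each fixed $j$,
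$$\limsup_{N\to\infty}\|(M_N/\sqrt N)^j\|\le j+1\quad\text{almost surely}.$$
Fix $j_0$ with $j_0+2\le1.03^{j_0}/2$. With probability $1-o(1)$, uniformly in $m$, we have $\|\Xi_{22}^j\|\le j+2$ for all $j\le j_0$ and $\|\Xi_{21}e_1\|\le2$. On this event, the Neumann series bounds $\|(\theta I+\Xi_{22})^{-1}\|$ by an absolute constant. Hence
$$w=\big(e_1,\ -(\theta I+\Xi_{22})^{-1}\Xi_{21}e_1\big)$$
has norm at most an absolute constant $B\ge1$. Let $\hat w=w/\|w\|$.

The last $n-m$ entries of $Y\hat w$ vanish. The first $m$ entries equal those of $\Xi\hat w$, and $\hat w$ is independent of the first $m$ rows of $\Xi$. Therefore $\mathbb E\|Y\hat w\|^2=m/n$, and $\|Y\hat w\|\le3\sqrt{m/n}$ with probability at least $8/9$.

Let $\delta=6B\sqrt{m/n}$. Let $P$ and $Q$ project onto the left and right singular vectors of $Y$ with singular values at most $\delta$. On the events above, $\|(I-Q)\hat w\|\le1/(2B)$, so
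$$\|Qe_1\|\ge\langle e_1,\hat w\rangle-\|(I-Q)\hat w\|\ge\frac1{2B}.$$
The same argument applies to $Y^\top$. With $x=Pe_1$ and $x'=Qe_1$, we conclude that $\mathbb E\|x\|\|x'\|\ge1/(8B^2)$ for large $n$.

*Growth of the nuclear norm.* For any matrix $M$ and any orthogonal projections $P,Q$,
$$\|M\|_*\ge\|PMQ\|_*+\|(I-P)M(I-Q)\|_*.\tag{9}$$
Indeed, the right side is the nuclear norm of $\frac12\big(M+(2P-I)M(2Q-I)\big)$.

Let $Y_0=PYQ$, so that $\|Y_0\|\le\delta$. Apply (9) with the projections onto $x$ and $x'$. Removing one row and one column from $Y_0$ costs at most $2\delta$ in nuclear norm. Thus, for $t>0$,
$$\|Y_0\pm txx'^\top\|_*\ge\big(t\|x\|\|x'\|-\delta\big)+\big(\|Y_0\|_*-2\delta\big).$$
Now apply (9) to $Y\pm te_1e_1^\top$ with $P,Q$, and average over the two signs. By convexity, the complementary block contributes at least $\|Y\|_*-\|Y_0\|_*$. Hence
$$\nu_1(t)\ge\frac{\Psi(t)-\Psi(0)}t\ge\frac1{8B^2}-\frac{3\delta}t .$$
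Take $c_0=1/(16B^2)$ and $C_0=288B^3$. ∎

**Lemma A.3 (The local response is controlled on a disk).** *The function $g(t)=\mu(D(t))_{11}$ is entire, and $|g(t)-g(\theta)|\le9\sqrt{RV}$ for all complex $t$ with $|t|\le\ell$.*

*Proof.* The matrix $G_0=D(\theta)$ equals $\theta I$ on the span of $e_1,e_{m+1},\dots,e_n$, which has dimension $N\ge0.9n$. Let $u$ be uniform on the unit sphere of this span. For real $z$, equivariance gives
$$g(\theta+z)=\mathbb E_u\,u^\top\mu(G_0+zuu^\top)u .$$
Let $\mathbb E_0$ denote expectation under the signal $G_0$. Changing measure, we obtain
$$g(\theta+z)-g(\theta)=\mathbb E_0\langle f(X)-\mu(G_0),\Lambda_z\rangle,$$
where
$$\Lambda_z=\mathbb E_u\Big[uu^\top\exp\Big(\frac{nz}Ru^\top(X-G_0)u-\frac{nz^2}{2R}\Big)\Big].$$
As in Proposition 1, this expression is entire in $z$.

Let $u'$ be an independent copy of $u$, and put $q=\langle u,u'\rangle$. A Gaussian integral gives
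$$\mathbb E_0\|\Lambda_z\|_F^2=\mathbb E\big[q^2e^{n|z|^2q^2/R}\big].$$
Every even moment of $q$ is at most that of $\mathcal N(0,1/N)$. Consequently,
$$\mathbb E_0\|\Lambda_z\|_F^2\le\frac1N\Big(1-\frac{2n|z|^2}{RN}\Big)^{-3/2}$$
whenever the term in parentheses is positive.

For $|t|\le\ell$, the value $z=t-\theta$ has $|z|\le0.65\sqrt R$. That term is then at least $0.061$, and the bound is at most $81/n$. Cauchy–Schwarz and (8) finish the proof. ∎

**Choosing the small eigenvalues.** Put
$$M=9\sqrt{RV},\qquad k=\lceil\log_2(8M/c_0)\rceil,\qquad t_0=\frac{c_0\ell}{4\pi k},\qquad J=[-\ell/2,\ell/2].$$
For a polynomial $p$ of degree at most $k$, Bernstein's inequality states that $|p'(t)|\le k(\ell^2/4-t^2)^{-1/2}\sup_J|p|$ in the interior of $J$. For odd $p$, integration gives $|p(t_0)|\le(c_0/4)\sup_J|p|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $J$, of total variation at most $c_0/4$, such that $p(t_0)=\int p\,d\chi$ for all these odd polynomials. Let $\Pi$ be the probability measure obtained by normalizing $\delta_{t_0}+|\chi|$ and symmetrizing it about zero. It does not depend on $f$ or on $t_2,\dots,t_m$.

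Take
$$m=\big\lfloor n\min\{1/10,\ t_0^2/C_0^2\}\big\rfloor .$$
We have $t_0^2\asymp R/\log^2(RV)$, $\log^2(RV)\le2R+2\log^2V$ and $V\le n^2$. Thus, for large $n$, $m\ge1$ and $m\gtrsim n\min\{1,R/\log^2V\}$.

By Lemma A.3, the odd part $g_{\rm o}$ of $g$ is bounded by $M$ on $|t|\le\ell$. By Cauchy's estimates, its Taylor polynomial of degree $k$ approximates it on $J$ to within $M2^{-k}\le c_0/8$. Together with Lemma A.2, this gives
$$\Big|g_{\rm o}(t_0)-\int g_{\rm o}\,d\chi\Big|\le\frac{c_0}4,\qquad\nu_1(t_0)-\int\nu_1\,d\chi\ge\frac{3c_0}4 .$$
The measure $\delta_{t_0}+|\chi|$ has mass at most 2, and $g_{\rm o}-\nu_1$ is the odd part of $g-\nu_1$. Therefore
$$\int|g-\nu_1|\,d\Pi\ge c_0/4\qquad\text{for every }t_2,\dots,t_m .$$

Now draw the first $m$ diagonal entries of $G$ independently from $\Pi$, keeping the others equal to $\theta$. By permutation equivariance, the last bound applies to each of these $m$ entries. Hence
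$$\sup_a\|b\|^2\ge n\sum_{i\le m}\mathbb E\big(\mu(G)-\nu(G)\big)_{ii}^2\ge\frac{nmc_0^2}{16}\gtrsim d\min\Big\{1,\frac R{\log^2V}\Big\}.\qquad∎$$

### A.6 Proof of Proposition 5: the upper bounds

For a real or complex matrix $Y$, write $\mathcal H(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$, without conjugation. Let $S=\mathcal H(G+\Xi)$ and $\mathcal G(z)=(S-z)^{-1}$. The upper right block of $\operatorname{sign}(S)$ is $\operatorname{polar}(G+\Xi)$.

**Lemma A.4 (A uniform bound on the mean resolvent).** *If $\eta=\operatorname{Im}z\in(0,1]$ and $n\eta^5\ge2$, then $\|\mathbb E\mathcal G(z)\|_F\le2\sqrt{2n}$ for every $G$.*

*Proof.* Let $g=\operatorname{tr}\mathcal G/(2n)$ and $\zeta=z+\mathbb Eg$, so that $\operatorname{Im}\zeta\ge\eta$. The two diagonal blocks of $\mathcal G$ have equal traces. Gaussian integration by parts in $(S-z)\mathcal G=I$ therefore gives
$$(\mathcal H(G)-\zeta)\,\mathbb E\mathcal G=I+\Gamma,\qquad\Gamma=\mathbb E\Big[(g-\mathbb Eg)\mathcal G+\frac1n\begin{pmatrix}0&\mathcal G_{21}^\top\\\mathcal G_{12}^\top&0\end{pmatrix}\mathcal G\Big].$$
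Since $\partial g/\partial\Xi_{ij}=-(\mathcal G^2)_{i,n+j}/n$, the Poincaré inequality gives $\mathbb E|g-\mathbb Eg|^2\le n^{-2}\eta^{-4}$. Thus $\|\Gamma\|\le2/(n\eta^3)\le\eta^2$.

Put $U=(\mathcal H(G)-\zeta)^{-1}$, so that $\|U\|\le1/\eta$ and $\mathbb E\mathcal G=U(I+\Gamma)$. Taking imaginary parts of normalized traces,
$$\operatorname{Im}\zeta\cdot\frac{\|U\|_F^2}{2n}=\frac{\operatorname{Im}\operatorname{tr}U}{2n}\le\operatorname{Im}\mathbb Eg+\eta=\operatorname{Im}\zeta .$$
Hence $\|U\|_F\le\sqrt{2n}$, and the claim follows. ∎

For such $\eta$, define $\alpha_\eta(x)=\frac2\pi\arctan(x/\eta)$. We have $|\operatorname{sign}x-\alpha_\eta(x)|^2\le\eta^2/(x^2+\eta^2)$, so the lemma implies
$$\mathbb E\|\operatorname{sign}(S)-\alpha_\eta(S)\|_F^2\le\eta\operatorname{Im}\operatorname{tr}\mathbb E\mathcal G(i\eta)\le4n\eta.\tag{10}$$

**The rule.** Put $W=(\log V)/(8\sqrt R)$. If $W<1$, the zero rule proves the upper bound in (3). Otherwise, define
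$$\varphi(x)=\frac2\pi\int_0^W\Big(1-\frac{\omega^2}{W^2}\Big)\frac{\sin\omega x}\omega\,d\omega,\qquad f(X)=\operatorname{Re}\mathbb E_{\Xi'}\Big[\varphi\big(\mathcal H(X+i\sqrt{R-1}\,\Xi')\big)\Big]_{12}.$$
Here $\Xi'$ is an independent copy of $\Xi$, and the subscript selects the upper right block. The function $\varphi$ is entire of exponential type, so the expectation exists.

Write $X=G+\Xi+\sqrt{R-1}\,\Xi''$, with a further independent copy $\Xi''$. The law of $\Xi''+i\Xi'$ is invariant under multiplication by a complex phase. The mean value property therefore gives $\mu(G)=\mathbb E[\varphi(S)]_{12}$.

**The stochastic term.** For real symmetric $S_1,S_2$ and real $\omega$, we have $\|e^{i\omega(S_1+iS_2)}\|\le e^{|\omega|\|S_2\|}$. By Duhamel's formula, this exponential is Lipschitz in $S_1$, in Frobenius norm, with constant $|\omega|e^{|\omega|\|S_2\|}$.

The standard bound $\mathbb E\|\Xi'\|\le2$ and Gaussian concentration give $\mathbb Ee^{y\|\Xi'\|}\le e^{2y+y^2/2n}$ for $y\ge0$. Since $W\sqrt R\le2n$, both $f$ and $F$ have Lipschitz constant at most
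$$\frac{2\sqrt2}\pi W\,\mathbb Ee^{W\sqrt R\|\Xi'\|}\le We^{3W\sqrt R}\le e^{4W\sqrt R}=\sqrt V .$$
Hence $C\preceq VI$.

**The mean mismatch.** Let $h=\operatorname{sign}-\varphi$. Then
$$h(x/W)=\frac2\pi\int_0^\infty\min\{\omega,1/\omega\}\sin(\omega x)\,d\omega .$$
Two integrations by parts bound this by $6/(\pi x^2)$ in absolute value. Also $|\varphi(x/W)|\le|x|$. Thus $\|h\|_{L^1}\lesssim1/W$.

Take $\eta=W^{-2}$. Since $W\le\log n$, Lemma A.4 applies for large $n$. With the Poisson kernel $P_\eta(x)=\eta/(\pi(x^2+\eta^2))$,
$$\|\mathbb E(h*P_\eta)(S)\|_F=\Big\|\frac1\pi\int h(x)\operatorname{Im}\mathbb E\mathcal G(x+i\eta)\,dx\Big\|_F\lesssim\frac{\sqrt n}W .$$
The remainder is
$$h-h*P_\eta=(\operatorname{sign}-\alpha_\eta)-(\varphi-\varphi*P_\eta).$$
By (10), the first term contributes at most $2\sqrt n/W$. Convolution with $P_\eta$ multiplies frequency $\omega$ by $e^{-\eta\omega}$. The second term is therefore uniformly bounded by $W\eta=1/W$, and contributes at most $\sqrt{2n}/W$.

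We conclude that $\|\mu(G)-\nu(G)\|_F\lesssim\sqrt n/W$, and hence $\|b\|^2\lesssim dR/\log^2V$.

**The error of DP.** A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Thus $[\alpha_\eta(S)]_{12}$ is $1/\eta$-Lipschitz in $\Xi$. By the Poincaré inequality and (10), every directional variance of $\sqrt n\operatorname{polar}(G+\Xi)$ is at most $2\eta^{-2}+8n^2\eta$. Taking $\eta=(2/n)^{1/5}$ gives $O(n^{9/5})=O(d^{9/10})$. ∎
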